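# The Size of Universal Conditional Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional restricted Boltzmann machine with $k$ inputs, $n$ outputs and $m$ hidden units has $m(k+n+1)+n$ parameters, while the conditional distributions form a polytope of dimension $2^k(2^n-1)$. We prove that the machine represents every strictly positive conditional distribution once the first number exceeds the second by $C\log^4(k+n)$, where $C$ is an absolute constant. For large $N=k+n$ this determines the minimal size of a universal approximator up to one unit. It determines the size exactly for all but $O(N^{2/3}\log^4N)$ of the $N$ divisions of the visible units into inputs and outputs. With one output, the size is asymptotically half of what a universal model of the joint distribution requires. We also show that parameter counting remains asymptotically sharp for hidden units with many states, down to polynomially many hidden units.

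## 1 Introduction

A restricted Boltzmann machine (RBM) is a network of stochastic units in which a visible layer interacts with a hidden layer. Clamping some of the visible units gives a conditional restricted Boltzmann machine (CRBM), a model of stochastic maps used for instance in classification (Larochelle and Bengio, 2008) and motion modeling (Taylor et al., 2007). A basic question is how many hidden units it needs to approximate all such maps.

Montúfar, Ay and Ghazi-Zahedi (2014, Theorem 7) showed that $\frac12 2^k(2^n-1)$ hidden units suffice for $k\ge1$ inputs and $n$ outputs. For large $k$ they lowered the factor $\frac12$ to about $0.2263$. Their lower bound, from counting parameters, is smaller by a factor of order $N=k+n$.

Later progress came from joint distributions. Improving on Le Roux and Bengio (2008) and Montúfar and Ay (2011), Montúfar and Rauh (2017) showed that $2(1+\log N)2^N/(N+1)$ hidden units make an RBM universal. Recent results on Turán systems remove the logarithm (Section 3.1). The tightness of the available bounds is raised as an open problem by Merkh and Montúfar (2019).

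No theorem about universal RBMs can settle the conditional question. A universal RBM needs at least $2^N/(N+1)-1$ hidden units, about $2^k/(N+1)$ more than the conditional parameter count. For $n=1$ the discrepancy is a factor of two. We show that all of this can be saved, so that the lower bound of Montúfar, Ay and Ghazi-Zahedi is off by at most one for large $N$ and is usually exact. We also treat non-binary hidden units.

The proof uses several earlier ideas. The piecewise linear limit of the model and its Jacobian come from Cueto et al. (2010). Hidden units that act on stars of the cube appear in Montúfar, Ay and Ghazi-Zahedi (2014) and in Montúfar and Rauh (2017). Madden and Thrampoulidis (2023) pass from a surjective Jacobian to a surjective feedforward network at the price of doubling its width. Smirnov (2026) uses Brouwer's theorem to obtain exact representations by belief networks. Our contribution is a configuration of hidden units whose total effect on the conditional distribution cancels in the limit, although almost all of their parameters act independently.

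Section 2 fixes notation. Section 3 presents the general bound (Theorem 4), the exact values (Theorem 6) and the non-binary case (Theorem 7). Section 4 discusses what remains open. The proofs are in the appendices.

## 2 Definitions

Let $k\ge0$, $n\ge1$ and $N=k+n\ge2$. We write $\Delta_{k,n}$ for the set of conditional distributions of $y\in\{0,1\}^n$ given $x\in\{0,1\}^k$, and $\mathrm{Aff}$ for the space of affine functions of $(x,y)$.

**Definition 1.** The model $\mathrm{RBM}^k_{n,m}\subseteq\Delta_{k,n}$ consists of the conditional distributions
$$p(y|x)=\frac{e^{b^\top y}}{Z(x)}\prod_{i=1}^m\bigl(1+e^{\ell_i(x,y)}\bigr),\qquad b\in\mathbb R^n,\quad \ell_i\in\mathrm{Aff},$$
where $Z(x)$ normalizes. The least $m$ for which it is dense in $\Delta_{k,n}$ is denoted $\mu(k,n)$. For hidden units with $q$ states, the factors are $1+e^{\ell_{i,1}}+\dots+e^{\ell_{i,q-1}}$ and the least $m$ is denoted $\mu_q(k,n)$.

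The output biases and the normalization contribute to $\log p(y|x)$ an element of
$$\mathcal L=\{\psi(x)+b^\top y:\ \psi\colon\{0,1\}^k\to\mathbb R,\ b\in\mathbb R^n\}.$$
This space contains $\mathrm{Aff}$, and its codimension among all functions on $\{0,1\}^N$ is
$$D=2^k(2^n-1)-n.$$
We write $r_+=\max\{r,0\}$. All implied constants are absolute.

## 3 Minimal Size of Universal Approximators

### 3.1 Upper and Lower Bounds

If the conditionals of a marginal of an exponential family are dense in $\Delta_{k,n}$, then the family has dimension at least $2^k(2^n-1)$ (Montúfar, Ay and Ghazi-Zahedi, 2014, Proposition 9 and Appendix B.2). This gives:

**Proposition 2.** *$\mu_q(k,n)\ge D/((q-1)(N+1))$. In particular, $\mu(k,n)\ge\lceil D/(N+1)\rceil$.*

In the other direction, Theorem 11 of Montúfar and Rauh (2017) shows that an RBM with $\sum_{r=1}^{N-1}T(N,r+1,r)$ hidden units is universal. Here $T(N,r+1,r)$ is the least size of a family of $r$-subsets of an $N$-set such that every $(r+1)$-subset contains a member. Pikhurko (2024) proved $T(N,r+1,r)\le\frac{6.239}{r+1}\binom Nr$; see Gao et al. (2026) for a further improvement. Earlier work therefore yields:

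**Proposition 3.** *$\mu(k,n)\le 12.5\cdot 2^N/(N+1)$.*

Our main result closes the remaining gap.

**Theorem 4.** *There is an absolute constant $C$ such that $\mathrm{RBM}^k_{n,m}$ contains every strictly positive element of $\Delta_{k,n}$ whenever*
$$m\ \ge\ \frac{2^k(2^n-1)-n+C\log^4N}{k+n+1}.$$

The representation is exact, with finite weights, and there is no condition on the ratio of $k$ to $n$. Since $C\log^4N\le N+1$ for large $N$, we obtain a simpler version:

**Corollary 5.** *If $k+n$ is sufficiently large, then*
$$\left\lceil\frac{2^k(2^n-1)-n}{k+n+1}\right\rceil\ \le\ \mu(k,n)\ \le\ \left\lceil\frac{2^k(2^n-1)-n}{k+n+1}\right\rceil+1 .$$

Some size restriction is needed. For $(k,n)=(0,3)$ the lower bound is $1$, but two hidden units do not suffice (see Montúfar, 2018).

### 3.2 Exact Values

The term $C\log^4N$ usually disappears in the rounding.

**Theorem 6.** *For every $N$, all but $O(N^{2/3}\log^4N)$ of the pairs $(k,n)$ with $k+n=N$ satisfy*
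$$\mu(k,n)=\left\lceil\frac{2^k(2^n-1)-n}{k+n+1}\right\rceil .$$
*Equality also holds if $n=1$ and $k+2$ is a sufficiently large prime.*

### 3.3 Non-Binary Hidden Units

For hidden units with $q$ states, Montúfar and Morton (2015) showed that $m(q-1)\ge2^{N-1}-1$ suffices. We improve this by a factor of order $N$, which is optimal.

**Theorem 7.** *Uniformly for $2\le q\le 2^N/N^{12}$,*
$$\mu_q(k,n)=\frac{2^k(2^n-1)-n}{(q-1)(k+n+1)}+O(\log^3N).$$

At the top of this range, polynomially many hidden units form a universal approximator with $(1+o(1))\dim\Delta_{k,n}$ parameters.

## 4 Conclusion

For large CRBMs, parameter counting determines the cost of universal approximation up to a single unit, and the unmodeled input distribution can be discounted in full. We have not decided between the two values in Corollary 5 when $D$ is a multiple of $N+1$ or lies just below one. We have also made no attempt to optimize $C$ or to bound the weights, and the results give no improvement for small networks.

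## Appendix A. Details on Universal Approximation

We order the vertices of a small subcube by a linear function. Almost all hidden units are threshold-linear in this function, with thresholds that depend on the other coordinates. Their thresholds fill the same positions in every copy of the subcube, so their sum is simple and a few further units cancel it. Exchanging two thresholds preserves the sum but changes the Jacobian. We use such exchanges to reach full rank.

### A.1 A Sufficient Condition

**Lemma 8.** *Suppose that $\ell_1,\dots,\ell_m\in\mathrm{Aff}$ have no zeros on $\{0,1\}^N$ and that*

1. *$\sum_i(\ell_i)_+\in\mathcal L$;*
2. *$\mathcal J:=\mathcal L+\sum_i\mathbf 1[\ell_i>0]\cdot\mathrm{Aff}$ contains all functions on $\{0,1\}^N$.*

*Then $\mathrm{RBM}^k_{n,m}$ contains all strictly positive conditional distributions.*

**Proof.** Work modulo $\mathcal L$. By condition 1, as $\lambda\to\infty$ the map
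$$\Phi_\lambda(\zeta_1,\dots,\zeta_m)=\sum_i\log\bigl(1+e^{\lambda\ell_i+\zeta_i}\bigr)$$
converges to $\sum_i\mathbf 1[\ell_i>0]\zeta_i$, uniformly on compact subsets of $\mathrm{Aff}^m$. By condition 2 this linear map has a right inverse $G$. Given $f=\log p(y|x)$, the map $u\mapsto f+u-\Phi_\lambda(Gu)$ sends the closed unit ball around $f$ into itself for large $\lambda$. By Brouwer's theorem it has a fixed point, at which $\Phi_\lambda(Gu)=f$. ∎

The functions $1-2\,\mathrm{dist}(\cdot,v)$, $v\in\{0,1\}^N$, satisfy both conditions, where $\mathrm{dist}$ is Hamming distance. By enlarging $C$, we may therefore assume that $N$ is large.

### A.2 Ordering a Small Cube

Let $\sigma=\lceil\log_2N\rceil$. Split the visible vector as $(z,w)\in\{0,1\}^j\times\{0,1\}^d$, with $d=N-j$, as follows.

- **Case I** ($n\ge6\sigma$): $j=5\sigma$ and $z$ consists of outputs. Put $\kappa=0$.
- **Case II** ($n<6\sigma$): $j=6\sigma$ and $z$ consists of all outputs and $\kappa=j-n$ inputs.

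The points with a given $w$ form the *fiber* $w$. Put $H=2^{j-1}$, so that $N^5/2\le H\le32N^6$. Write $z=(t,s)$ with $0\le t<H$ and $s\in\{0,1\}$, where the inputs in $z$ are the $\kappa$ lowest binary digits of $t$. The highest digit of $t$ is the *top coordinate*. The *class* of $z$ is $t\bmod2^\kappa$. Functions of the class lie in $\mathcal L$.

Let $K$ be the power of $4$ with $H/256<K\le H/64$, and set
$$B=\frac{2K-8}3,\qquad \xi(t,s)=2t+(2B+1)s,\qquad M=2H+2B-1,\qquad a=H+B-8 .$$
Then $H/400\le B\le H/96$, $B\equiv8\pmod{32}$ and $32\mid a$.

The *height* $\xi$ is injective. Height $2h$ belongs to $(h,0)$ and height $2h+1$ to $(h-B,1)$. The largest height is $M$. Write $z(p)$ for the point of height $p$. A positive height $p$, with preceding height $p^-$, is called a *gap*, and we put
$$\delta_p=z(p)-z(p^-)\in\mathbb R^j,\qquad \partial_pf=f(z(p))-f(z(p^-)).$$
A gap $p$ is *regular* if $p\in[H/2,H-2B)\cup[H,2H-2B)$ and $p\bmod32\in[4,19]$.

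**Lemma 9.** *There is a set $\mathcal T\subset(2B,2H)$ of $2^\kappa-1$ non-regular gaps, consisting of $O(1)$ arithmetic progressions of difference $32$, with the following property. Every function $f(z)$ differs by a class function from some $\tilde f$ with $\partial_p\tilde f=0$ for all $p\in\mathcal T$, and $\tilde f$ is unique up to a constant.*

**Proof.** View the gap $p$ as an edge between the classes of $z(p)$ and $z(p^-)$. We need a spanning tree on the classes.

If $2^\kappa\le H/8$, take the gaps $2h$ with $B<h<B+2^\kappa$. They lie below $H/2$ and join the classes of $h$ and $h-B-1$. Since $B+1$ is odd, they form a spanning path.

If $2^\kappa\ge H/4$, let $E=[1,B]\cup\{h:2h\text{ is regular}\}$. Then $E\cap(E+B)=\emptyset$, and every $t\in E$ with $t<2^\kappa$ has $t+B<2^\kappa$. Represent the class $t$ by $(t,1)$ if $t\in E$ and by $(t,0)$ otherwise. Let $\mathcal T$ consist of the positive heights of representatives. They lie in $(2B,2H)$, and none is regular because $E\cap(E+B)=\emptyset$.

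A representative $(t,1)$ is preceded by the representative $(t+B,0)$. A representative $(t,0)$ with $t>0$ is preceded by $(t-B-1,1)$, whose representative is that point or a lower one. So each nonzero class is joined to a class with a lower representative, and we have a tree. ∎

There are $R=2^j-2^\kappa\in[H,2H)$ gaps outside $\mathcal T$. With $\pi=\lfloor R/(2N)\rfloor$, call the gaps in
$$\mathcal V=\{H+K+10+32i:0\le i<\pi\}$$
*vacancies*. The other $R-\pi$ gaps outside $\mathcal T$ are *slots*, and form the set $\Sigma$. Slots of height at least $H+5B/4$ are *safe*. Define two windows:
$$\mathcal W_1=\{p\in[H,H+B/2]:p\equiv15\text{ or }17\!\!\pmod{32}\},$$
$$\mathcal W_2=\{p\in[3H/2+7B/4,\ 29H/16):p\bmod32\in[5,18]\}.$$
The definitions give the following facts.

- All even numbers in $(0,2B]$ and all odd numbers in $(2H,M]$ are slots. At least $H/4$ slots are safe.
- If $v\in\mathcal V$, then $v\pm1$ and $v\pm2$ are safe slots.
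- If $p\in\mathcal W_1$, then $p$, $p\pm1$ and $p+a$ are slots.
- If $p\in\mathcal W_2$, then $p$ and $p\pm1$ are safe slots, and $p-a$ is a slot above $H/2+3B/4$.

**Lemma 10.**

1. *For $p\in\mathcal V\cup\mathcal W_1$, the top coordinate of $\delta_p$ is nonzero.*
2. *Any nonzero vector is linearly independent of $\delta_p$ for $\Omega(H)$ gaps $p\in\mathcal W_1$.*
3. *For $v\in\mathcal V$, the gap $v'=v+5-K$ lies in $\mathcal W_1$, and $\delta_{v'}=\delta_{v-1}=\delta_{v+1}$. This vector is independent of $\delta_v$.*
4. *A proper subspace of $\mathbb R^j$ containing a vector with nonzero top coordinate omits $\delta_p$ for $\Omega(H)$ gaps $p\in\mathcal W_2$.*

**Proof.** 1. Such a gap lies between a point $(h,0)$ with $H/2\le h<H/2+B$ and one of $(h-B,1)$, $(h-B-1,1)$.

2. In $\mathcal W_1$ the $s$-coordinate of $\delta_p$ is $1$. Its coordinate at the digit of value $8$ is $1$ for $p\equiv15$ and $-1$ for $p\equiv17$. So one of the two residue classes works throughout.

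3. The gap $v+1$ leads from $(h,0)$ to $(h-B,1)$, where $h\equiv5\pmod{16}$. Replacing $h$ by $h-1$ or $h+2$ changes only the three lowest digits of $h$ and $h-B$, and changes them identically. Both numbers have the digit of value $K/2$ set, so subtracting $K/2$ also preserves the difference vector. Finally, $\xi(\delta_v)=\xi(\delta_{v+1})=1$, while the $s$-coordinates of these vectors are opposite.

4. Let $\zeta\neq0$ be a linear form vanishing on the subspace. It is not a multiple of the top coordinate. Consider the integers $u$ with
$$3H/64+7B/128\le u<29H/512 .$$
There are at least $H/128$ of them. Call $u$ *flat* if $\zeta(\delta_p)=0$ for all $p\in[32u+5,32u+18]$. We must find $\Omega(H)$ values that are not flat, and we may assume that some value is flat.

For flat $u$, the form $\zeta$ takes a single value on the points $(16u+i,0)$, $2\le i\le9$, and $(16u+i-B,1)$, $2\le i\le8$. The binary expansions of $2,\dots,9$ affinely span $\mathbb R^4$. Hence $\zeta$ ignores the four lowest digits, and
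$$\zeta=\phi(\lfloor t/16\rfloor)+\beta s,\qquad \phi(u)=\sum_{1\le2^b\le H/32}\gamma_b\lfloor u/2^b\rfloor .$$
With $B'=(B+8)/16=(K/8+1)/3$, every flat $u$ satisfies
$$\phi(u)-\phi(u-B')=\beta=\phi(u)-\phi(u-B'+1).\tag{1}$$
The term with $2^b=H/32$ is the top coordinate, and it cancels in (1). Some other $\gamma_b$ is nonzero, since otherwise $\beta=0$ too. Take the largest $b$ with $2^b\le H/64$ and $\gamma_b\ne0$. By (1), $b\ge1$.

Put $\chi_i(u)=\mathbf 1[u\bmod2^i<B'\bmod2^i]$, so that
$$\lfloor u/2^i\rfloor-\lfloor(u-B')/2^i\rfloor=\lfloor B'/2^i\rfloor+\chi_i(u).$$
For $i<b$, adding $2^{b-1}$ to $u$ preserves $\chi_i$. Thus $u$ and $u+2^{b-1}$ cannot both be flat if $\chi_b$ differs on them. It remains to find $\Omega(H)$ such pairs in our range.

If $2^b=H/64$, take $u=3H/64+i$ with $7B/128\le i<B'$. If $2^b\le H/128$, let $\rho=(B'\bmod2^b)/2^b$. For $2^b\le K/8$ we have $3B'\equiv1\pmod{2^b}$, so $\rho\in[\frac14,\frac34]$. For larger $b$ we have $\rho=B'/2^b\in[\frac1{96},\frac12]$. The suitable $u$ therefore form a set of period $2^{b-1}$ and density $2\min\{\rho,1-\rho\}\ge1/48$. Take those among the first $H/256$ integers of the range. ∎

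### A.3 Correcting Units

Let $g(z)=\sum_{p\in\Sigma}(\xi(z)-p+\frac12)_+$. Define linear functionals
$$\omega_p(f)=\partial_p\tilde f\quad(p\in\mathcal V),\qquad \omega_p(f)=\partial_M\tilde f-\partial_p\tilde f\quad(p\in\Sigma).$$

**Lemma 11.** *There are $Q=O(j^3)$ subcubes $F_i\subseteq\{0,1\}^j$, numbers $\gamma_i>0$ and a $Q$-element set $P\subseteq(\Sigma\cup\mathcal V)\setminus\{M\}$ such that $g+\sum_i\gamma_i\mathbf 1_{F_i}\in\mathcal L$ and the matrix $(\omega_p(\mathbf 1_{F_i}))_{p\in P,\,i\le Q}$ is invertible.*

**Proof.** The set $\Sigma$ is a disjoint union of $O(1)$ progressions of difference $32$. Once $s$ and $t\bmod16$ are fixed, $g$ is therefore a polynomial of degree at most two in $t$ on each of $O(1)$ intervals. Splitting these into dyadic intervals partitions the cube into $O(j)$ subcubes on which $g$ has degree at most two. With $O(j)$ further cells we can make the edge $E_0=\{(0,0),(0,1)\}$ one of the cells.

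Choose an affine function $\lambda$ with $g+\lambda=0$ on $E_0$. For digits $u,v$ we have $-u=(1-u)-1$ and $-uv=(1-u)+u(1-v)-1$. So for a large constant $\Gamma$, the function $\Gamma-g-\lambda$ is a nonnegative combination of $\mathbf 1_{E_0}$ and $O(j^3)$ indicators of subcubes disjoint from $E_0$. Apply Carathéodory's theorem for cones modulo class functions. This leaves a positive combination $\sum\gamma_i\mathbf 1_{F_i}$ whose indicators are independent modulo class functions.

Suppose that all $\omega_p$ vanish on some $f$ in their span. Then, up to a constant,
$$\tilde f=\theta\cdot|\{p\in\Sigma:p\le\xi\}|\quad\text{for some }\theta.$$
Both $f$ and all class functions are constant on $E_0$, whereas this counting function is not. Hence $\theta=0$, so $f$ is a class function and $f=0$. The $\omega_p$ therefore span the dual of the span, and we let $P$ index a basis among them. Since $\omega_M=0$, we have $M\notin P$. ∎

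The *correcting units* are the $Q$ affine functions $\gamma_i(1-2\,\mathrm{dist}(z,F_i))$. Their positive parts are $\gamma_i\mathbf 1_{F_i}$.

### A.4 Star Units

All other units are *star units*
$$\ell(z,w)=\xi(z)-\eta(w)+\tfrac12,$$
where $\eta$ is affine, integer valued, and increasing in each coordinate direction away from a *center* $c$. The unit is *full* in fiber $w$ if $\eta(w)\le0$ and *silent* there if $\eta(w)>M$. Otherwise $\eta(w)$ will be a slot, and the unit *occupies the site* $(\eta(w),w)$.

Its *arm* $i$ is the value $\eta(c+e_i)$, and *points into* the fiber $c+e_i$; vectors are added modulo two. Our aim is to occupy each site in $\Sigma\times\{0,1\}^d$ exactly once. Put
$$Q'=|P\cap\Sigma|,\qquad \Lambda=\min\{n,j\}+8j+(j+2)(Q+Q')=O(\log^4N),$$
$$m=\left\lceil\frac{D+\Lambda}{N+1}\right\rceil,\qquad m'=m-Q-Q' .$$
Write $m'+2Q'=(U+\alpha)2^d$ with $U$ an integer and $0\le\alpha<1$. Let $L=\lfloor U/20\rfloor$ and $S=U-L$.

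In Case II let $X_0=\{0,1\}^d$. In Case I let $X_0$ consist of the $w$ whose outputs vanish, together with the $n-j$ unit vectors at output coordinates. In both cases
$$2^dR+2^d-|X_0|=D+\min\{n,j\}.\tag{2}$$
In particular $U=R/(N+1)+O(1)$, so $U=\Omega(N^4)$ and $jU=o(H)$.

Read $w$ as a binary number whose lowest digits are its outputs, if any. The set $X_1=\{w:\lfloor\alpha(w+1)\rfloor>\lfloor\alpha w\rfloor\}$ has $\alpha2^d$ elements. Choose points $c_p\in\{0,1\}^d$, $p\in P$, at mutual distance at least $20$. In Case I, keep them at distance at least $20$ from $X_0$ by setting $30$ output coordinates to one. Fix disjoint ordered $j$-subsets $I_0,I_1,I_2$ of $\{3,\dots,d\}$, with subscripts read modulo three.

At each center $c$ we place the following *numbered units*:

- an extra unit, number $0$, if $c\in X_1$;
- loose units, numbers $1,\dots,L$;
- tight units of ranks $l=1,\dots,S$, with numbers $L+l$.

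There are two exceptions. For $c\notin X_0$, an anchor takes the place of the tight unit of rank $S-1$. For $p\in P\cap\Sigma$, rank $S$ is omitted at $c_p$ and $c_p+e_1$, and one unnumbered probe is added. This makes $m'$ numbered units, and $m$ units in all. We now define the five kinds. Arms that are not prescribed are called *free*.

**Probes.** The probe for $p$ has center $c=c_p$, with $\eta(c)=-M$, $\eta(c+e_1)=-p$ and $\eta(c+e_i)=p$ for $i\ge2$. It is full at $c$ and $c+e_1$, and occupies $(p,c+e_i)$ and $(M,c+e_1+e_i)$ for $i\ge2$. Elsewhere $\eta\ge M+2p$.

**Tight units.** Disregard the site, if any, that a probe occupies in a fiber. The unit of rank $l$ occupies the $(2l-1)$-th lowest slot in $c+e_1$, the $2l$-th lowest in $c+e_2$, and the $l$-th highest in $c+e_1+e_2$. This determines $\eta(c)=-M+O(U)$. Its other arms may be any slots of height at least $10l$. Each step away from $c$ raises $\eta$ by at least $M-6l-2$, so the unit is silent in all remaining fibers.

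**Loose units.** Choose distinct even numbers $u_0,\dots,u_L\in[B/8,B/4]\setminus P$, and distinct $p_1,\dots,p_L\in\mathcal W_2$ with $p_l,p_l-a\notin P$. Give each $l\in\{1,\dots,L\}$ a *type* $r_l$ and a *reference direction* $r'_l\ne r_l$, both in $\{1,\dots,d\}\setminus(I_l\cup I_{l+1})$. Let each $r\ge2$ be the type of $N^2$ numbers, and give all others type $1$.

Unit $l$ has $\eta(c)=u_l-a$ and $\eta(c+e_{r_l})=u_l$. Every other arm $i$ is either a safe slot or *paired*. A paired arm is a slot $u>H/2+3B/4$ with $u+a\in\Sigma$; the unit then also occupies its *shadow* $(u+a,\,c+e_i+e_{r_l})$. The reference arm is paired, with value $p_l-a$. The unit is silent in all remaining fibers, because
$$(H+5B/4)+a>M,\qquad 2(H/2+3B/4)+a-B/4>M .$$

**Extra units.** Here $\eta(c)=u_0$ and all arms are safe. The unit occupies sites at $c$ and its neighbors. It is silent elsewhere, since $2(H+5B/4)-B/4>M$.

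**Anchors.** These occur only in Case I. There, the sum of $\eta(c)$ over the units full at $c$ is the same for all $c\in X_0$. Define the anchor's $\eta(c)$ so that the sum has this value at $c\notin X_0$ as well.

Probes alter the center value of each tight unit by $O(1)$, and may replace one value $-M+O(U)$ by a value in $[-M,0]$. Hence the anchor has $\eta(c)\le-M+O(U)<0$. Its arms are safe, so it is silent at distance two or more from $c$.

**Lemma 12.** *If every site is occupied exactly once, then condition 1 of Lemma 8 holds.*

**Proof.** Each fiber has exactly $U$ full units. The positive parts of the star units thus sum to $g(z)+U\xi(z)+\Gamma(w)$ for some function $\Gamma$. This function is constant in Case I and depends only on inputs in Case II. Apply Lemma 11. ∎

### A.5 Links and Requests

A *request* is a pair of free arms pointing into the same fiber, in which the request is said to lie. A *link* is a list of $j$ requests. There are two kinds.

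At each center, link $l$ joins units $l-1$ and $l$ whenever both exist. Its $i$-th request consists of their arms in the $i$-th direction of $I_l$.

For each of the four values of $(w_1,w_2)$, take a Hamiltonian path of the corresponding subcube. For any three consecutive vertices $c,w,c'$, a *cross link* joins the centers $c$ and $c'$. Each of its requests consists of a tight arm from $c$ and a tight arm from $c'$, both pointing into $w$. In each direction $i\ge3$, at least $S/3-O(1)$ tight arms per center are still unused, so no arm need be used twice.

The links of the first kind form a path at each center. The cross links form eight paths covering the centers. There are thus $m'-8$ links.

A request in fiber $w$ is *served at* a gap $p$ by giving its arms the values $p-1$ and $p+1$. We use three modes.

- **Mode 1:** $p$ is a vacancy.
- **Mode 2:** both arms are tight, $p\in\mathcal W_1$, and $(p,w)$ is occupied by a paired arm of some type $r$. The request is *charged* to $w+e_r$, where the shadow falls.
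- **Mode 3:** $p\in\mathcal W_2$, and $(p,w)$ is the shadow of a paired arm of type $1$. The request is charged to $w$.

For $p\in P\cap\mathcal V$, *reserve* the vacancy $p$ in the fibers $c_p+e_i$, $i\ge2$. Each fiber contains $U+O(1)$ first requests, of which $L+O(1)$ involve a unit that is not tight. Since $\pi\sim U/2$, we can assign all its unreserved vacancies to distinct first requests, including all those $L+O(1)$. The other first requests get mode 2 with type $1$. All later requests get mode 3.

One adjustment is needed when a probe occupies $(v+1,w)$ or $(v-1,w)$ for a vacancy $v$. We then assign $v$ to the first request of the link numbered $L+2$ that lies in $w$, and move the obstructed arm to $v+2$ or $v-2$, respectively. Call this request *exceptional*. The second request of that link is served in mode 2, with type $1$, at the gap $v'$ of Lemma 10.

A *claim* on a fiber is a site in it prescribed in Section A.4, a free arm pointing into it, or a request charged to it.

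**Lemma 13.** *We can make every fiber receive exactly $|\Sigma|$ claims by discarding the last request of at most $N$ links and moving some second requests from mode 3 to mode 2. Only $O(N^2)$ requests are moved per fiber and type.*

**Proof.** Each numbered unit makes $d+1$ claims, except that the $2^d-|X_0|$ anchors make $d$. Each probe makes $2(d-1)$. Of the $j(m'-8)$ requests, exactly $2^d\pi-(d-1)(Q-Q')$ have mode 1. By (2), the total number of claims exceeds $2^d|\Sigma|$ by
$$(N+1)m'+(d-1)(Q+Q')-8j-D-\min\{n,j\}=(N+1)m-D-\Lambda .$$
This lies in $[0,N]$. Discard that many last requests.

Let $\iota(w)$ be the number of claims on $w$ minus $|\Sigma|$. It now has mean zero. It is the sum of:

- a constant;
- $N+1$ translates of $\mathbf 1_{X_1}$, from the extra units and their links;
- one translate of $\mathbf 1_{X_0}$, from the tight units of rank $S-1$;
- a function of $\ell^1$-norm $O(N^2)$, from the $O(N)$ changes near each $c_p$, the ends of the Hamiltonian paths and the discarded requests.

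On any dyadic block of integers, the number of points of $X_1$ differs from its proportional share by at most one. The same holds for $X_0$, apart from its at most $N$ added unit vectors. Translation in the cube permutes the dyadic blocks. Hence the sum of $\iota$ over any dyadic block is $O(N^2)$.

Consider the spanning tree of the cube in which the parent of $w\ne0$ is obtained by clearing its lowest nonzero digit. The subtree rooted at $w$ is a dyadic block. Transfer the sum of $\iota$ over that block from $w$ to its parent, reversing direction if it is negative. These transfers make $\iota$ vanish.

To transfer one claim from $w$ to $w+e_r$, move a second request in $w$ with two tight arms from mode 3 to mode 2 with type $r$. A fiber needs $O(N^3)$ such requests and has at least $S-O(1)=\Omega(N^4)$. ∎

**Lemma 14.** *The free arms can be chosen so that every site is occupied exactly once, all requests are served in their assigned modes, and the vectors $\delta_p$ at which the requests of any one link are served are linearly independent.*

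**Proof.** The prescribed sites are distinct by construction. Place the mode 1 requests and the second requests that accompany exceptional ones. The latter lie in distinct fibers, close to a probe that uses only the heights $v\pm1$ and $M$. So no collision occurs.

Every request of mode 2 or 3 needs its own free loose arm, belonging to no request, to become paired. In each fiber the demand is $O(jU)$ for type $1$ and $O(N^2)$ for each other type. The supplies are $\Omega(NU)$ and $\Omega(N^3)$, respectively. No other free arms will be paired.

Serve the remaining requests one at a time, in order within each link. Each needs three sites in its own fiber and one in a neighbor. Throughout this stage only $O(jU)=o(H)$ sites of any fiber are occupied, so only $o(H)$ choices of $p$ are blocked. By Lemma 10, the first vector of a link has nonzero top coordinate, and each later request has $\Omega(H)$ choices that preserve independence.

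By Lemma 13, each fiber now has as many empty sites as unassigned arms. Its empty sites below $10S$ have height at least $4S-6$. Fill them with tight arms of rank at most $S/3$, of which $\Omega(NS)$ remain. Next put the arms that are not tight on safe slots. There are at most $(L+2)d\le H/9$ such arms and at least $H/4-o(H)$ empty safe slots. Assign the remaining tight arms arbitrarily. ∎

### A.6 The Rank

*Switching* a request exchanges the values of its two arms. This preserves the conclusions of Lemma 14 and all center values.

**Lemma 15.** *After switching a suitable set of requests, condition 2 of Lemma 8 holds.*

**Proof.** *Step 1: reduction to a matrix.* The space $\mathcal J$ contains every function that is a class function on each fiber. In Case II these are functions of $x$. In Case I they are the functions of $w$. An anchor at $c$ supplies
$$\mathbf 1[\ell>0]\,(1-\mathrm{dist}(w,c))=\mathbf 1[w=c],$$
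and the functions of $w$ in $\mathcal L$ take arbitrary values on $X_0$.

Modulo these functions, $f$ has the coordinates $\partial_p\widetilde{f(\cdot,w)}$, for $p\in\Sigma\cup\mathcal V$ and $w\in\{0,1\}^d$. For a star unit $\ell$ and an affine function $\beta(w)$, the function $\mathbf 1[\ell>0]\beta$ has coordinate $\beta(w)$ at each site $(p,w)$ occupied by $\ell$, and zero elsewhere.

Call a paired arm and its shadow a *pair*, and likewise the probe sites $(p,c_p+e_i)$ and $(M,c_p+e_1+e_i)$. Then $\mathcal J$ contains the basis vector of each site in no pair, and the sum of the two basis vectors of each pair. For tight units, extra units and anchors this holds because their occupied fibers are affinely independent. For a loose unit of type $r$, put $\bar w=w+c$ and use $\beta=\bar w_i$ for $i\ne r$, and $\beta=1-\sum_{i\ne r}\bar w_i$. For a probe use $\bar w_i$, $i\ge2$.

Factor out these vectors too. One coordinate remains for each vacancy in each fiber, and one for each pair, namely its upper minus its lower coordinate. Take these as the rows of a matrix $A$. They are of three kinds:

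- one *request row* for each request;
- one *reference row* for each loose unit;
- $d-1$ *probing rows* for each $p\in P$, from its probe or its reserved vacancies.

As columns take the following elements of $\mathcal J$, with $\beta$ and $\zeta_\ell$ running through bases:

(a) $\mathbf 1[\ell>0]\bar w_r$, for each loose unit $\ell$, where $r$ is its type;

(b) $\mathbf 1_{F_i}(z)\beta(w_2,\dots,w_d)$, with $\beta$ affine;

(c) $\mathbf 1[\ell>0]\zeta_\ell(z)$, for each numbered unit $\ell$, with $\zeta_\ell$ linear.

It suffices to make the rows of $A$ independent.

*Step 2: the effect of a switch.* Let the request $\tau$ consist of arms of $\ell$ and $\ell'$, served at $p$ in fiber $w$. Switching it affects only the columns (c). Their combination changes by $\pm(\zeta_\ell-\zeta_{\ell'})$ at the heights $p-1$ and $p$ of this fiber, and nowhere else. Only the differences at the gaps $p-1,p,p+1$ change. None of these lies in $\mathcal T$, and the outer two have been factored out. Thus only the row of $\tau$ changes, by the form
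$$\rho_\tau=\pm(\zeta_\ell-\zeta_{\ell'})(\delta_p).$$

If $\tau$ is exceptional, the same computation shows that one probing row also changes, by $\pm(\zeta_\ell-\zeta_{\ell'})(\delta_{p\pm1})$. By Lemma 10 this is $\pm\rho_{\tau'}$, where $\tau'$ is the second request of the link. Different switches involve different arms, so their effects add.

*Step 3: an auxiliary matrix.* Replace the row of every request $\tau$ by $\rho_\tau$. We claim that the resulting rows are independent. Consider a vanishing linear combination.

A column (a) equals one in the reference row of its unit and now vanishes in all other rows. So the reference rows have coefficient zero.

The forms $\rho_\tau$ vanish on the columns (b). On a combination $f$ of these columns, the probing rows take the values $\omega_p(f(\cdot,c_p+e_i))$, $i\ge2$. By Lemma 11, the functions $w\mapsto\omega_p(f(\cdot,w))$, $p\in P$, can be chosen independently among all affine functions of $w_2,\dots,w_d$. The $d-1$ points $c_p+e_i$ are affinely independent in these coordinates. So the probing rows have coefficient zero.

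Now delete one cross link from the forest on the centers. Set $\zeta_\ell=\zeta$ for all units in one of the two new components, and $\zeta_\ell=0$ for all others. Only the forms of this link can be nonzero. Since $\zeta$ is arbitrary and their vectors $\delta_p$ are independent, their coefficients vanish. This disposes of all cross links, and the same argument then applies to the path at each center.

*Step 4: choosing the switches.* Restore the request rows one at a time. The two possible rows for $\tau$ differ by $\rho_\tau$, which is outside the span of the other current rows. So at least one of them is outside that span, and we set the switch accordingly.

Treat the exceptional requests first. Their side effect adds $\pm\rho_{\tau'}$ to a probing row while $\rho_{\tau'}$ is itself still a row, and this preserves independence. At the end we have the matrix $A$ of an actual configuration, with independent rows. ∎

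**Proof of Theorem 4.** By Lemmas 12, 14 and 15, our $\lceil(D+\Lambda)/(N+1)\rceil$ units satisfy Lemma 8, and $\Lambda=O(\log^4N)$. Any further hidden units can be given zero weights. ∎

## Appendix B. Details on the Exact Values

**Proof of Theorem 6.** All congruences are modulo $N+1$. Proposition 2 and Theorem 4 agree unless the least nonnegative residue of $-D$ is below $C\log^4N$. Since
$$D\equiv2^N+1-(2^k-k),$$
this confines $2^k-k$ to $O(\log^4N)$ residues. It suffices to show that each congruence $2^k\equiv k+c$ has $O(N^{2/3})$ solutions with $0\le k<N$.

If $k$ and $k+h$ are both solutions, then $(2^h-1)(k+c)\equiv h$. For fixed $h\ge1$ this linear congruence is solvable only if $\gcd(2^h-1,N+1)$ divides $h$, and it then has that many solutions. So it has at most $h$ solutions. Hence at most $N^{2/3}$ differences between consecutive solutions are at most $N^{1/3}$. At most $N^{2/3}$ differences can be larger, which proves the first statement.

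If $n=1$ and $N+1$ is an odd prime, then $2D=2^N-2\equiv-1$. Thus $-D\equiv N/2+1$, which exceeds $C\log^4N$ for large $N$. ∎

## Appendix C. Details on Non-Binary Hidden Units

**Proof of Theorem 7.** The lower bound is Proposition 2. For the upper bound we may assume that $N$ is large. Take the $m$ units of Appendix A, and join two star units if both are positive at some point. A star unit is silent beyond distance two from its center, so this graph has maximum degree at most $(U+2)(d+1)^4<N^{10}$.

By the theorem of Hajnal and Szemerédi (1970), a graph of maximum degree less than $r$ has a proper $r$-coloring whose class sizes differ by at most one. Apply it with $r=\lceil(m-Q)/(q-1)\rceil$, which exceeds $N^{10}$ because $q\le2^N/N^{12}$. Each class has at most $q-1$ members. Give each correcting unit a class of its own, and pad all classes to size $q-1$ with the constant function $-1$.

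At every point, at most one member of a class is positive. Therefore, as $\lambda\to\infty$,
$$\log\Bigl(1+\sum_{\ell}e^{\lambda\ell+\zeta_\ell}\Bigr)-\lambda\sum_\ell\ell_+\ \longrightarrow\ \sum_\ell\mathbf 1[\ell>0]\zeta_\ell$$
locally uniformly in the $\zeta_\ell\in\mathrm{Aff}$, where the sums run over the class. The proof of Lemma 8 now applies with one $q$-state unit per class. Hence
$$\mu_q(k,n)\le r+Q=\frac{D}{(q-1)(N+1)}+O(\log^3N).\qquad∎$$

## References

M. A. Cueto, J. Morton and B. Sturmfels. Geometry of the restricted Boltzmann machine. In *Algebraic Methods in Statistics and Probability II*, AMS, 2010.

J. Gao, P. Kuang, O. Pikhurko and Y. Wang. An improved bound on the minimum size of Turán $(r+1,r)$-systems. arXiv:2608.23967, 2026.

A. Hajnal and E. Szemerédi. Proof of a conjecture of P. Erdős. In *Combinatorial Theory and Its Applications II*, 601–623, North-Holland, 1970.

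H. Larochelle and Y. Bengio. Classification using discriminative restricted Boltzmann machines. *ICML*, 536–543, 2008.

N. Le Roux and Y. Bengio. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Computation*, 20:1631–1649, 2008.

L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.

T. Merkh and G. Montúfar. Stochastic feedforward neural networks: Universal approximation. arXiv:1910.09763, 2019.

G. Montúfar. Restricted Boltzmann machines: Introduction and review. arXiv:1806.07066, 2018.

G. Montúfar and N. Ay. Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. *Neural Computation*, 23:1306–1319, 2011.

G. Montúfar, N. Ay and K. Ghazi-Zahedi. Geometry and expressive power of conditional restricted Boltzmann machines. arXiv:1402.3346, 2014.

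G. Montúfar and J. Morton. Discrete restricted Boltzmann machines. *Journal of Machine Learning Research*, 16:653–672, 2015.

G. Montúfar and J. Rauh. Hierarchical models as marginals of hierarchical models. *International Journal of Approximate Reasoning*, 88:531–546, 2017. arXiv:1508.03606.

O. Pikhurko. Constructions of Turán systems that are tight up to a multiplicative constant. arXiv:2406.07443, 2024.

G. Smirnov. Deep belief networks are exact. arXiv:2609.05572, 2026.

G. W. Taylor, G. E. Hinton and S. T. Roweis. Modeling human motion using binary latent variables. *NIPS 19*, 1345–1352, 2007.
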